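# On PAC Learning of Smooth Functions from Noiseless Samples: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Probably Approximately Correct (PAC) learning of a Hölder continuous function $f:[0,1]^d\to[0,1]$ from its exact values at $n$ iid points. A theorem of Rao and Protopopescu asserts that three estimators built on a dyadic partition come within $\epsilon$ of the best sigmoidal network with probability $1-\delta$. We give a self-contained proof based on a union bound over the possible sets of empty cells, and we correct one clause of the statement.

Let the partition have $N$ cells, on each of which $f$ varies by at most $\epsilon/2$. For the nearest neighbor rule and the Nadaraya-Watson estimator, $n>(2/\epsilon)(N\ln2+\ln(1/\delta))$ suffices for the expected error under any distribution. For the sup norm error, $n>(N/\mu)\ln(N/\delta)$ suffices when the distribution has a density bounded below by $\mu$. For the third estimator, a local average normalized by cell volume, the asserted guarantee holds for the uniform distribution and fails for every other one. No assumption on capacity, or on the smoothness of the density, is used.

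## 1 Introduction

One of the oldest arguments in the PAC framework of Valiant [13] is a count. A fixed set of substantial probability is unlikely to be missed by the sample, so a short list of such sets is unlikely to contain one that is missed. Blumer et al. [3] applied this to finite hypothesis classes. Classes of real-valued functions are usually treated with heavier tools.

Rao and Protopopescu [11] used such tools to compare feedforward sigmoidal networks with three estimators computable in linear time: (i) a local nearest neighbor rule, (ii) local averaging, and (iii) the Nadaraya-Watson estimator with the Haar kernel. Their main result (Theorem 4.1, with its sup norm companion Theorem 4.2) is that each estimator PAC approximates the best network. Their three proofs are separate. Together they draw on Ciesielski's approximation and density estimates, an earlier nearest neighbor bound, Vapnik's uniform convergence inequality, and Nadaraya's decomposition of a ratio.

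We show that the count is enough for (i) and (iii). Since the function values are exact, one sample point in a small cell determines $f$ accurately on the whole cell. Only the union $V$ of the empty cells can cause trouble. With $N$ cells there are just $2^N$ candidates for $V$, and the sample misses $V$ by definition.

Estimator (ii) needs a correction. If the sum of the observed values in a cell is divided by their number, it coincides with (iii), and our expected error bound holds for every distribution. If the sum is divided by $n$ times the volume of the cell, which is how we read [11], the distribution-free assertion is false. We prove it for the uniform distribution, by one binomial tail estimate, and disprove it for all others.¹

We know of no later proof of the theorem of [11]. The shortest route to it that we know in the literature starts from the textbook analysis of nearest neighbors (Shalev-Shwartz and Ben-David [12], Lemma 19.2), from which we take the separation into occupied and empty cells. That analysis computes the expected mass of $V$ and bounds it by $N/(en)$ by maximizing each term; see also Berend and Kontorovich [2]. Markov's inequality then requires $n$ of order $N/(\epsilon\delta)$. For a given partition, this falls short of the polylogarithmic dependence on $1/\delta$ in the nearest neighbor bound of [11]. There are two standard remedies:

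- Adding the missing mass concentration theorem of McAllester and Ortiz [9] gives order $N/\epsilon+\epsilon^{-2}\ln(1/\delta)$.
- Treating light and heavy cells separately, a device used for instance in [6], gives order $(N/\epsilon)\ln(N/\delta)$.

Counting the candidates for $V$ needs no expectation, maximization, concentration theorem or classification of cells. It gives order $(N+\ln(1/\delta))/\epsilon$ in one step, and this order is optimal for (i) and (iii).

The ingredients are not ours. The count is that of [3]. Its single-cell version is the coupon collector estimate, which is familiar in sup norm problems (see, e.g., [7]). Rates for noiseless regression are studied in [1, 8], and finer, distribution-dependent bounds on the missing mass in [10]. Our contribution is the reduction of the theorem of [11] to this count, together with the correction of its local averaging clause.

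Section 2 contains the definitions and the counting lemma. Section 3 treats the three estimators, and Section 4 deduces the comparison with networks. Sections 3.4 and 3.5, on sample sizes and essentially bounded functions, are not needed for the proof of the main theorems.

¹ We follow the scanned Oak Ridge manuscript of [11], in which some displays are damaged. The volume normalization is indicated by the proof of its Theorem 3.2 and by its remark that the estimator differs from the traditional regressogram. Our results settle both readings.

## 2 Preliminaries

Let $Q=[0,1]^d$ and $\sigma(z)=1/(1+e^{-\gamma z})$. The class $\mathcal F_W$ consists of the networks
$$f_w(x)=\sum_{j=1}^l a_j\,\sigma(b_j^Tx+t_j)$$
with all weights in $[-W,W]$, where $W>0$.

The unknown function $f:Q\to[0,1]$ is measurable. It is observed at points $X_1,\dots,X_n$ drawn independently from a distribution $P_X$ on $Q$, and $P$ denotes probability over the sample. Throughout, $0<\epsilon,\delta<1$. The two costs of an estimator $g$ are
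$$I(g)=\int_Q|g-f|\,dP_X,\qquad I_\infty(g)=\sup_{x\in Q}|g(x)-f(x)|,$$
so that $0\le I(g)\le I_\infty(g)$.

Let $Q_m$ be the partition of $Q$ into $N=2^{dm}$ dyadic cubes of side $2^{-m}$, called *cells*. Their sides are intervals $[u,v)$, closed on the right when $v=1$. Smoothness enters only through
$$\Delta_m=\max_{J\in Q_m}\ \sup_{x,y\in J}|f(x)-f(y)|.$$
For continuous $f$, let $\omega_\infty(f;r)=\sup\{|f(x)-f(y)|:|x-y|_\infty\le r\}$. The smoothness hypothesis of [11] is that, for some $k,r_0>0$ and $0<\alpha\le1$,
$$\omega_\infty(f;r)\le kr^\alpha\qquad(0<r\le r_0).\tag{2.1}$$
Since $\Delta_m\le\omega_\infty(f;2^{-m})$, this gives $\Delta_m\le\epsilon/2$ whenever
$$m\ge\max\left\{\frac1\alpha\log_2\frac{2k}{\epsilon},\ \log_2\frac1{r_0}\right\}.\tag{2.2}$$

For a cell $J$, let $n_J$ be the number of indices $i$ with $X_i\in J$, and let $s_J$ be the sum of the corresponding values $f(X_i)$. Let $V$ be the union of the cells with $n_J=0$. All three estimators are set to zero on $V$. For $x$ in an occupied cell $J$ they are
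$$g_{NN}(x)=f(X_{i(x)}),\qquad g_{LA}(x)=\frac{s_J}{n|J|}=\frac{Ns_J}{n},\qquad g_{NW}(x)=\frac{s_J}{n_J}.$$
Here $X_{i(x)}$ is the sample point of $J$ nearest to $x$ in the sup norm, with ties broken by index. The Haar Nadaraya-Watson estimator $g_{NW}$ is also the traditional regressogram. Each estimator can be evaluated at $x$ in one pass through the sample.

Let $g$ be $g_{NN}$ or $g_{NW}$. If $x\notin V$, then $g(x)$ is a value, or an average of values, taken by $f$ in the cell of $x$. If $x\in V$, the error is at most $1$. Hence
$$|g(x)-f(x)|\le\Delta_m+1_V(x)\qquad\text{for all }x\in Q.\tag{2.3}$$
This remains true if any other values in $[0,1]$ are used on $V$. The following lemma controls $V$.

**Lemma 2.1** *Let $0<\eta\le1$.*

*(a) For every $P_X$, we have $P[P_X(V)>\eta]\le2^Ne^{-n\eta}$.*

*(b) If every cell has probability at least $\eta$, then $P[V\ne\emptyset]\le Ne^{-n\eta}$.*

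**Proof:** A fixed set $A$ with $P_X(A)\ge\eta$ is missed by the sample with probability $(1-P_X(A))^n\le e^{-n\eta}$. If $P_X(V)>\eta$, the sample misses a union of cells of probability greater than $\eta$, and there are at most $2^N$ such unions. If $V\neq\emptyset$, it misses one of the $N$ cells. The union bound gives (a) and (b). $\square$

## 3 Function Estimation: Finite Sample Results

The results below concern a single function $f$ and any pair $(m,n)$ satisfying the stated inequalities. They therefore hold with the same sample size throughout any family that shares the constants in (2.1), and they allow $m$ to depend on $n$.

### 3.1 Local Nearest Neighbor Rule

One argument covers both the nearest neighbor rule and the traditional regressogram.

**Theorem 3.1** *Let $g$ be $g_{NN}$ or $g_{NW}$, and let $P_X$ be arbitrary. If $\Delta_m\le\epsilon/2$ and*
$$n>n_1:=\frac2\epsilon\left(N\ln2+\ln\frac1\delta\right),$$
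*then $P[I(g)>\epsilon]<\delta$.*

**Proof:** Integrating (2.3) gives $I(g)\le\epsilon/2+P_X(V)$. By Lemma 2.1(a),
$$P[I(g)>\epsilon]\le P[P_X(V)>\epsilon/2]\le2^Ne^{-n\epsilon/2}<\delta.\qquad\square$$

### 3.2 Local Averaging

On each cell $J$ we have $g_{LA}=(Nn_J/n)\,g_{NW}$. The extra factor tends to $NP_X(J)$, and this determines when $g_{LA}$ can succeed.

**Theorem 3.2** *(a) If $P_X$ is uniform on $Q$, $\Delta_m\le\epsilon/2$, and*
$$n>n_2:=\frac{16N}{\epsilon^2}\ln\frac{2N}\delta,$$
*then $P[I_\infty(g_{LA})>\epsilon]<\delta$.*

*(b) If $P_X$ is not uniform on $Q$ and $f$ is a constant $c\in(0,1]$, there are $\epsilon_0>0$ and $m_1$ such that, for every fixed $m\ge m_1$,*
$$P[I(g_{LA})>\epsilon_0]\to1\qquad\text{as }n\to\infty.$$

**Proof:** (a) Put $\nu=n/N$. If $|n_J-\nu|\le\epsilon\nu/2$ for all $J$, then $V=\emptyset$ and $|g_{LA}-g_{NW}|\le\epsilon/2$. In that case (2.3) gives $I_\infty(g_{LA})\le\epsilon$.

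We bound the probability of the contrary event by Chernoff's method [4]. For $|t|\le1$,
$$Ee^{t(n_J-\nu)}=e^{-t\nu}\left(1+\frac{e^t-1}N\right)^n\le e^{\nu(e^t-1-t)}\le e^{\nu t^2}.$$
Markov's inequality with $t=\pm\epsilon/4$ gives $P[|n_J-\nu|>\epsilon\nu/2]\le2e^{-\nu\epsilon^2/16}$. The sum over the $N$ cells is less than $\delta$.

(b) Write $q_J=P_X(J)$ and
$$\chi_m=N\sum_{J\in Q_m}q_J^2-1=N\sum_{J\in Q_m}\left(q_J-\frac1N\right)^2.$$
By the law of large numbers, almost surely
$$I(g_{LA})=c\sum_Jq_J\left|\frac{Nn_J}n-1\right|\ \longrightarrow\ c\sum_Jq_J|Nq_J-1|\ \ge\ c\chi_m.$$
A distribution on $Q$ is determined by its values on dyadic cubes, so $\chi_{m_1}>0$ for some $m_1$. The Cauchy-Schwarz inequality, applied to the $2^d$ subcells of each cell, gives $\chi_{m+1}\ge\chi_m$. Take $\epsilon_0=c\chi_{m_1}/2$. $\square$

Letting $m$ depend on $n$ does not restore a distribution-free guarantee. Let $f\equiv c$, and let $P_X$ be uniform on $\{x\in Q:x_1<1/2\}$. For $m\ge1$, almost surely every occupied cell has probability $2/N$, so
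$$\int g_{LA}\,dP_X=\sum_J\frac2N\cdot\frac{Ncn_J}{n}=2c.$$
Thus $I(g_{LA})\ge c$ almost surely, for all $m,n\ge1$.

### 3.3 Nadaraya-Watson Estimator

A lower bound on the density gives a guarantee at every point.

**Theorem 3.3** *Let $g$ be $g_{NW}$ or $g_{NN}$, and let $P_X$ have a density $p\ge\mu>0$. If $\Delta_m\le\epsilon$ and*
$$n>n_3:=\frac N\mu\ln\frac N\delta,$$
*then $P[I_\infty(g)>\epsilon]<\delta$.*

**Proof:** Every cell has probability at least $\mu/N$. By (2.3) and Lemma 2.1(b),
$$P[I_\infty(g)>\epsilon]\le P[V\ne\emptyset]\le Ne^{-n\mu/N}<\delta.\qquad\square$$

### 3.4 Comparing the Sample Sizes

In [11], the level $m$ must exceed an unspecified $m_0$ and make $C2^{-\alpha m}$ at most $\epsilon/2$, or smaller still. Here $C$ is a constant for which $C2^{-\alpha m}$ bounds the distance from $f$ to its cell means. Under (2.1) one may take $C=k$ and $m_0\ge\log_2(1/r_0)$, so these levels satisfy (2.2).

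For the nearest neighbor rule, the sample size in Theorem 4.1 of [11] is
$$B\ln^2\frac{NB}{\delta},\qquad B=\frac{e\,d^3(abl)^2N^2}{\epsilon^2},$$
where $a,b>0$ bound the output and hidden weights. Take $m_0$ large enough that $(abl)^2N\ge1$. Then $B\ge eN/\epsilon$, and this sample size is at least $(eN/\epsilon)(1+\ln(1/\delta))>n_1$.

For local averaging over a family of capacity $h$, the proof in [11], as we read it, chooses $n\ge h$ so that
$$9N\,\frac{(2n)^h}{h!}\,e^{-n\epsilon^2/(32N)}\le\frac\delta2.$$
(The number of cells appears there as $2^m$; we have restored it to $N$.) Since $(2n)^h/h!\ge1$, this forces $n>n_2$.

The Nadaraya-Watson sample size in [11] involves an unspecified constant and is not legible in our copy, so we make no term-by-term comparison. We show instead that, for $\epsilon,\delta\le1/8$, neither $n_1$ nor $n_3$ can be improved by more than an absolute factor. The target below is a single constant function, so no assumption on the capacity or smoothness of the target family can help. Part (a) uses the standard distribution from [5], and part (b) is the usual second moment argument for coupon collecting.

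**Theorem 3.4** *Let $f\equiv1$, $m\ge1$ and $\epsilon,\delta\le1/8$. Let $g$ be $g_{NN}$ or $g_{NW}$.*

*(a) If $P[I(g)>\epsilon]<\delta$ for every $P_X$, then $n>n_1/33$.*

*(b) Let $0<\mu<1$. If $P[I_\infty(g)>\epsilon]<\delta$ for every $P_X$ with an $8$-Lipschitz density $p>\mu$, then $n>n_3/8$.*

**Proof:** Here $|g-f|=1_V$. We use the inequality $1-u\ge e^{-2u}$ for $0\le u\le1/2$.

(a) Spread mass $4\epsilon$ evenly over $N-1$ cells, and put the rest on the remaining cell. Let $S$ count the sample points in the $N-1$ cells. The event $I(g)\le\epsilon$ requires at least three quarters of these cells to be occupied, and hence $S\ge3(N-1)/4\ge3N/8$. Therefore
$$\frac78<P\left[S\ge\frac{3N}8\right]\le\frac{32\epsilon n}{3N},\qquad \delta>P[S=0]=(1-4\epsilon)^n\ge e^{-8\epsilon n}.$$
These give $N/\epsilon<256n/21$ and $\epsilon^{-1}\ln(1/\delta)<8n$, whence $n_1<33n$.

(b) Put $\rho=\min(2\mu,1)$ and $p(x)=\rho+8(1-\rho)\max(x_1-1/2,\,0)$. This is an admissible density. Each of the $N/2$ cells in $\{x_1<1/2\}$ has probability $q=\rho/N\le1/2$. Let $Z$ count the empty ones, and put
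$$z=EZ=\frac N2(1-q)^n\ge\frac N2e^{-4\mu n/N}.$$
Since $(1-2q)^n\le(1-q)^{2n}$, we have $EZ^2\le z+z^2$. By the Cauchy-Schwarz inequality,
$$\delta>P[Z>0]\ge\frac{z^2}{EZ^2}\ge\frac z{1+z},$$
so $z<2\delta$. As $N/\delta\ge16$, it follows that
$$n>\frac N{4\mu}\ln\frac N{4\delta}\ge\frac{n_3}8.\qquad\square$$

### 3.5 $\mathcal L^\infty$-Functions

For essentially bounded $f$, the modulus is
$$\omega_\infty(f;r)=\sup_{|u|_\infty<r}\ \operatorname*{ess\,sup}_{x:\ x,\,x+u\in Q}|f(x+u)-f(x)|.$$

**Theorem 3.5** *Let $f\in\mathcal L^\infty(Q)$ take values in $[0,1]$ almost everywhere, and let $P_X$ have a density. Then Theorems 3.1, 3.2(a) and 3.3 hold with $\omega_\infty(f;2^{-m})$ in place of $\Delta_m$, and with the essential supremum in $I_\infty$.*

**Proof:** Put $\omega=\omega_\infty(f;2^{-m})$. By Fubini's theorem, $|f(x)-f(y)|\le\omega$ for almost every pair $(x,y)$ in a common cell. So the essential infimum and supremum of $f$ on a cell differ by at most $\omega$. Truncate $f$ on each cell to lie between these two numbers. The new function has range in $[0,1]$ and satisfies $\Delta_m\le\omega$. It differs from $f$ on a null set, so almost surely the observations and the costs are unchanged. $\square$

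The density assumption cannot simply be omitted. Let $P_X$ give mass $1/2$ to each of two points in one cell, and let $f$ be the indicator of one of them. The modulus is zero, but $I(g_{NW})\ge1/2$.

## 4 Approximation to Neural Networks

We now state the main theorems. Let
$$I^*=\inf_{f_w\in\mathcal F_W}I(f_w),\qquad I_\infty^*=\inf_{f_w\in\mathcal F_W}I_\infty(f_w)$$
be the costs of the best networks. As in [11], the last step uses only that these numbers are nonnegative.

**Theorem 4.1** *Let $f:Q\to[0,1]$ be continuous and satisfy (2.1). Let $m$ satisfy (2.2), and put $N=2^{dm}$. Then*
$$P[I(g)-I^*>\epsilon]<\delta$$
*in each of the following cases:*

*(a) $g$ is the nearest neighbor rule $g_{NN}$ or the regressogram $g_{NW}$, the distribution $P_X$ is arbitrary, and $n>(2/\epsilon)(N\ln2+\ln(1/\delta))$;*

*(b) $g=g_{LA}$, the distribution $P_X$ is uniform on $Q$, and $n>16N\epsilon^{-2}\ln(2N/\delta)$.*

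**Proof:** We have $\Delta_m\le\epsilon/2$ and $I(g)-I^*\le I(g)\le I_\infty(g)$. Apply Theorem 3.1 in case (a) and Theorem 3.2(a) in case (b). $\square$

Case (b) is narrower than the assertion in [11], and it has to be. The constant $c=\min(W,1)/2$ is the network with $a_1=2c$ and all other weights zero. It therefore belongs to the target family of [11], which is assumed to contain the networks, and for this target $I^*=0$. By Theorem 3.2(b), the assertion for $g_{LA}$ fails under every nonuniform $P_X$.

The result for the second cost follows in the same way.

**Theorem 4.2** *Let $f$ and $m$ be as in Theorem 4.1, and let $P_X$ have a density $p\ge\mu>0$. If $n>(N/\mu)\ln(N/\delta)$, then*
$$P[I_\infty(g_{NW})-I_\infty^*>\epsilon]<\delta.$$
*The same holds for $g_{NN}$.*

**Proof:** Since $\Delta_m\le\epsilon$ and $I_\infty^*\ge0$, this follows from Theorem 3.3. $\square$

Neither theorem requires any relation between $k$ and the network weights. The value of $k$ used in [11] is a special case.

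## 5 Conclusions

For exact observations of a Hölder function, the nearest neighbor and Nadaraya-Watson guarantees of Rao and Protopopescu follow from the pointwise inequality (2.3) and a union bound. The analysis also shows the following:

- Bounded capacity, smoothness of the density, and inclusion of the networks in the target family are unnecessary.
- For these two estimators on a given partition, with $m\ge1$ and $\epsilon,\delta\le1/8$, the sample sizes $n_1$ (arbitrary distributions) and $n_3$ (densities above $\mu<1$) are optimal up to absolute factors.
- The distribution-free guarantee for local averaging holds when cell sums are divided by cell counts. With the volume normalization, the guarantee holds only for the uniform distribution.

The proof depends on the observations being exact, as they are in [11]. With noisy values, one point per cell no longer suffices and (2.3) fails.
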